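# Sharp and Dimension-Free Regret Bounds for Optimization over Continuous Decisions with Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which regret bounds can be guaranteed when a continuous, multi-dimensional decision is chosen from observational data and the expected cost is Lipschitz. Bertsimas and McCord proved a bound whose complexity term grows linearly with the dimension of the decision. We remove this dependence, together with their honesty and boundedness assumptions. We also give a two-stage rule with the optimal leading constant. For an arbitrary design, a Kraft-type inequality characterizes the attainable bounds below the noise level. It is accurate up to a universal factor, and up to a factor arbitrarily close to one when the local information is large. As a consequence, we obtain the exact asymptotic minimax regret.

## 1 Introduction

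A physician choosing a dose, or a retailer choosing prices, often has only records of past choices to go on. We study how well such a decision can be made. The problem, as formulated by Bertsimas and McCord [3], involves:

- a decision $z\in\mathcal Z\subset\mathbb R^p$,
- covariates $x\in\mathcal X\subset\mathbb R^d$,
- potential outcomes $Y(z)$ and a known cost $c(z;y)$,
- records $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, produced by an unknown policy.

Given $x$, the goal is to minimize $\mu(x,z)=\mathbb E[c(z;Y(z))\mid X=x]$. We call the points $(X_i,Z_i)$ the *design* and write $C_i=c(Z_i;Y_i)$.

**Assumption 1 (Data).** Given the design, the $C_i$ are independent, with means $\mu(X_i,Z_i)$ and variances at most $\sigma_i^2$. The bounds $\sigma_i=\sigma(X_i,Z_i)>0$ are known.

The conditions on independence and means hold for i.i.d. records under ignorability.

The method of [3] predicts the cost by $\sum_iw_i(x,z)c(z;Y_i)$ and penalizes the variance and bias terms
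$$V=\sum_iw_i^2\operatorname{Var}(c(z;Y_i)\mid X_i,Z_i),\qquad B=\sum_iw_i\|(X_i,Z_i)-(x,z)\|.$$
Its analysis assumes that $|c|\le1$ and that $c(\cdot;y)$ and $\mu$ are $L$-Lipschitz. The weights must be honest (chosen without the outcomes), at most $1/\gamma$, and Lipschitz on each of $\Gamma_n$ regions. Theorem 2 of [3] states that, with probability $1-\delta$, the regret is at most
$$2LB+4\sqrt{V\ln(2K_n/\delta)}+\frac2\gamma\ln(2K_n/\delta),\qquad \ln K_n=\ln\Gamma_n+p\ln(c_0\gamma).\tag{1}$$
Here $B$ and $V$ are evaluated at an optimal decision $z^*$, and $c_0$ depends on the Lipschitz constants and the diameter of the domain.

Bound (1) needs data only near $z^*$. We keep this feature and determine what the remaining factors should be.

### 1.1 Notation

We fix $x$ and write $f(z)=\mu(x,z)$. Norms are Euclidean, $t_+=\max(t,0)$, and $\inf\emptyset=\infty$. The covariate part of the bias is $B_X=\sum_iw_i\|X_i-x\|\le B$. Outside Section 4, the design is arbitrary and probabilities are conditional on it. As in [3], we do not discuss measurability with respect to the design.

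### 1.2 Related Work

Swaminathan and Joachims [16] used uncertainty penalties for logged bandit data, and the idea is now usually called pessimism. Rashidinejad et al. [14], Li et al. [13], and Jin et al. [8] proved minimax results for tabular problems, linear models, and policy classes, up to constant or logarithmic factors. For continuous actions, Kallus and Zhou [9] and Wang et al. [17] used smoothed propensity weighting. We need no propensities.

Xiao et al. [19] studied finitely many arms with arbitrary sample counts. The closest recent work is by Di et al. [6]. They characterized the worst-case sample complexity of convex offline bandit classes up to an iterated logarithm, allowing metric action spaces, and found the tabular rate up to constants. We treat only Lipschitz costs, but we characterize bounds that vary with the optimal decision, and we identify the leading constant. Koolen [10] asked the analogous question about attainable bounds in online learning.

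For passive optimization under a uniform design, the polynomial rate is known; see Wang et al. [18]. Zhao [20] obtained exact constants for certified Lipschitz optimization, in which the learner chooses the samples. Korostelev [11], Donoho [7], and Lepski and Tsybakov [12] found exact constants for sup-norm estimation and testing. Our lower bounds adapt their cone-shaped perturbations.

We borrow several other tools. Triangular weights go back to Sacks and Ylvisaker [15]; see also [1]. Kraft inequalities are standard in model selection [2], and our choice of centers is a Vitali covering argument. Our estimator follows Catoni [4], with an influence function built from Delyon's inequality $e^{t-t^2/6}\le1+t+t^2/3$ [5].

### 1.3 Contributions

Under the assumptions of [3], our first rule has regret at most
$$24LB+17\sqrt{V\Lambda}+400\Lambda/\gamma,\qquad \Lambda=\ln\frac{4n}{\gamma\delta}.\tag{2}$$
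This holds for all weights at once, honest or not, and involves neither $p$, $\Gamma_n$, nor the diameter.

For fixed $p$ and $\delta$, and $\ln n\ll\gamma\ll n$, our second rule has regret at most
$$(1+o(1))\Big[L(B+B_X)+\sqrt{2V\ln(n/\gamma)}\Big].\tag{3}$$
Both bounds follow from a criterion for attainability that requires only finite variances. We prove a converse to this criterion for every design.

## 2 Approach

Define
$$a_i=L\|X_i-x\|,\qquad b_i(z)=a_i+L\|(X_i,Z_i)-(x,z)\|,\qquad \theta_i=\mathbb E[C_i+a_i].$$
If $\mu$ is $L$-Lipschitz, then
$$f(Z_i)\le\theta_i,\qquad |\theta_i-f(z)|\le b_i(z).\tag{4}$$
A small local average of the $\theta_i$ therefore shows that some nearby *logged* decision is good. By finding that decision, we pay for distance in $\mathcal Z$ once, where (1) pays twice.

**Local information.** Fix $\tau\ge4$. For $z\in\mathcal Z$ and $r>0$, let
$$\Delta_i=(r-b_i(z))_+,\qquad\lambda_i=\frac{\Delta_i}{\sigma_i^2+\tau^2r^2},\qquad I(z,r)=\frac12\sum_i\lambda_i\Delta_i .$$
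The function $I$ is continuous, and nondecreasing in $r$. Let $\phi(t)=\ln(1+t+t^2/3)$ for $t\ge-3/2$, and $\phi(t)=-\ln4$ otherwise. Given a held-out set of indices $H$, the penalized local cost is
$$U(z,r)=\inf\Big\{t:\sum_{i\notin H}\phi\big(\lambda_i(t-C_i-a_i)\big)\ge\tfrac53I(z,r)\Big\}.$$

**Centers.** A *profile* is a lower semicontinuous function $\rho:\mathcal Z\to(0,\infty]$. It specifies a target regret against each decision, with $\infty$ meaning no requirement. If $\rho\equiv\infty$, any decision may be returned.

Otherwise, given $\eta>0$, we select *$\eta$-centers* $z_1,z_2,\dots$ with radii $r_j=\rho(z_j)$. The point $z_k$ minimizes $\rho$ subject to
$$(1+\eta)\rho(z)\le r_j+L\|z-z_j\|\quad\text{for all }j<k.\tag{5}$$
We stop when no point is feasible. Write $U_j=U(z_j,r_j)$.

**One-stage rule.** Take $\tau=4$, $H=\emptyset$, and $\eta=2$. Return the center with the smallest score $U_j+r_j$.

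The *anchored* version replaces the score of $z_1$ by $U(z_1,r_2)-3r_2$. It returns $z_1$ if there is only one center.

**Two-stage rule.** Fix $\epsilon\in(0,1/10]$ and set
$$\tau=3/\epsilon^2,\qquad\eta=\epsilon,\qquad M=(3/\epsilon)^p,\qquad\kappa=\epsilon^2/(8M).$$
Put each index in $H$ independently with probability $\epsilon$.

1. Choose $\hat\jmath$ minimizing $U_j+2\epsilon r_j$. Let $r$ and $\lambda_i$ be the radius and weights of this center, and put $t=U_{\hat\jmath}+\epsilon r$. If $t=\infty$, return $z_1$.
2. Choose as representatives a maximal subset of $\{Z_i:\lambda_i>0\}$ with mutual distances greater than $\epsilon r/L$. Group the indices with $\lambda_i>0$ into cells by nearest representative. Return the representative of the cell $A$ that maximizes
$$F_A=\sum_{i\in A\cap H}\phi\big(\kappa\lambda_i(t-C_i-a_i)\big).$$

### 2.1 Parameter Tuning

A suitable profile can be computed from the design. For $\ell>0$, let
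$$\nu(z,r)=\frac1n\sum_i\Big(1-\frac{L\|Z_i-z\|}r\Big)_+,\qquad\rho_\ell(z)=\inf\big\{r>0:e^{-I(z,r)}\le e^{-\ell}\nu(z,r)\big\}.\tag{6}$$
The price of selecting a neighborhood is thus the logarithm of its inverse share of the logged decisions. The theorems below specify $\ell$.

## 3 Theory

We need one further assumption. All proofs are in Appendix A.

**Assumption 2 (Regularity).** The set $\mathcal Z$ is compact, and $\mu$ is $L$-Lipschitz for a known $L>0$.

A rule *attains* $\rho$ with probability $1-\delta$ if, in every model satisfying Assumptions 1 and 2,
$$P\big(f(\hat z)-f(z)\le\rho(z)\text{ for all }z\in\mathcal Z\big)\ge1-\delta .$$
A *$\rho$-packing* is a finite set $\mathcal P\subset\{\rho<\infty\}$ whose distinct points satisfy $L\|z-z'\|\ge\rho(z)+\rho(z')$. Define the Kraft sums
$$\mathcal K(\rho)=\sup_{\mathcal P}\sum_{z\in\mathcal P}e^{-I(z,\rho(z))},\qquad\mathcal K^\circ(\rho)=\sup_{|\mathcal P|\ge2}\sum_{z\in\mathcal P}e^{-I(z,\rho_{\mathcal P}(z))}.$$
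The suprema run over $\rho$-packings, an empty supremum is zero, and
$$\rho_{\mathcal P}(z)=\max\Big\{\rho(z),\min_{z'\in\mathcal P\setminus\{z\}}\rho(z')\Big\}.$$
The second sum raises the smallest radius to the second smallest. This accounts for the option of favoring one decision by default.

**Theorem 1 (Dimension-free bound).** *Let $\tau=4$ and $\delta\in(0,1)$.*

*(a) If $\mathcal K(\rho)\le\delta/2$, the one-stage rule attains $6\rho$ with probability $1-\delta$.*

*(b) If $\mathcal K^\circ(\rho)\le\delta/2$, the anchored rule attains $10\rho$ with probability $1-\delta$.*

The second stage brings the factor down to almost one.

**Theorem 2 (Sharp bound).** *Let $\epsilon\in(0,1/10]$, $\tau=3/\epsilon^2$, $\delta\in(0,1)$, and $\ell=64M^2\epsilon^{-4}\ln(6M^2/\delta)$. If $\mathcal K(\rho)\le e^{-\ell}$, the two-stage rule attains $(1+6\epsilon)\rho$ with probability $1-\delta$.*

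*If $\mathcal Z$ and $f$ are convex, the same guarantee holds with $\ell=2p\ln(3/\epsilon)+\epsilon^{-2}\ln(2/\delta)$ when step 2 is replaced by $\hat z=\sum_i\lambda_iZ_i/\sum_i\lambda_i$.*

The threshold $\ell$ does not depend on $n$, $d$, or the design. We next express both theorems in terms of bias and variance.

**Corollary 1.** *Run either rule with the profile (6). With probability at least $1-\delta$,*
$$f(\hat z)-f(z)\le C\Big[L(B+B_X)+\sqrt{2V\Lambda}\Big],\qquad\Lambda=\ell+\ln\frac{2n}{\epsilon\gamma},$$
*simultaneously for all $z$, all $\gamma\ge8(\tau+1)^2\Lambda/\epsilon^2$, and all weights $w_i\in[0,1/\gamma]$ that sum to one. Here $V=\sum_iw_i^2s_i^2$ for any $s_i\ge0$ with $\sigma_i\le s_i+L\|Z_i-z\|$. The constants are as follows.*

- *One-stage rule: $\ell=\ln(2/\delta)$ and $C=6(1+\epsilon)$, for any $\epsilon\in(0,1]$.*
- *Two-stage rule: $\epsilon$ and $\ell$ are as in Theorem 2, and $C=1+8\epsilon$.*

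One may always take $s_i=\sigma_i$. In the setting of [3], where the variances are known, let $\sigma_i$ and $s_i$ be the conditional standard deviations of $C_i$ and $c(z;Y_i)$. The Lipschitz property of $c$ gives the required inequality, and $V$ is then the quantity in (1).

Taking $\epsilon=1$ in the first case gives (2), because when $\gamma<200\Lambda$ the regret is at most $2<400\Lambda/\gamma$. If some variances vanish, add $n^{-1/2}$ to every $\sigma_i$ and $s_i$; the last term of (2) absorbs the change. Letting $\epsilon\to0$ slowly in the second case gives (3).

Our converse uses only bounded costs. When $\max_i\sigma_i\le1/2$, its models also satisfy the cost assumptions of [3].

**Theorem 3 (Converse).** *Let $\rho$ be a profile whose finite values are at most $\bar\rho$, and let $\underline\sigma=\min_i\sigma_i$. Consider the models satisfying Assumptions 1 and 2 that have $c(z;y)=y$, $|Y_i|\le2\sigma_i$, and a unique minimizer $z^*$. Suppose some rule, possibly randomized, has regret at most $\rho(z^*)$ with probability at least $\beta>0$ in each of them.*

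*(a) Let $\epsilon\in(0,1/10]$, $\tau\ge4$, and $\bar\rho\le\epsilon\underline\sigma/(2\tau)$. If $I(z,\rho(z))\ge I_0$ wherever $\rho$ is finite, then*
$$\mathcal K\big((1+2\epsilon)\rho\big)\le\beta^{-1-1/\epsilon}e^{-2\epsilon I_0}.$$

*(b) Let $\tau=4$, $\bar\rho\le\underline\sigma/24$, and $\beta=1-\delta$ with $0<\delta\le1/8$. Then $\mathcal K^\circ(6\rho)\le\delta/2$.*

For profiles below these noise levels, the three theorems give two characterizations.

- In every dimension, $\mathcal K^\circ(6\rho)\le\delta/2$ is necessary for attaining $\rho$ and sufficient for attaining $60\rho$.
- Once $2\epsilon I_0\ge\ell+(1+1/\epsilon)\ln(1/\beta)$, the condition $\mathcal K((1+2\epsilon)\rho)\le e^{-\ell}$ is necessary for attaining $\rho$ even with probability $\beta$. It is sufficient for attaining $(1+10\epsilon)\rho$ with probability $1-\delta$.

The next example shows that $\ell$ in Theorem 2 must depend on $p$.

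**Example 1.** *Let $d=0$ and $L=\sigma_i=1$. Let $\mathcal Z\subset\mathbb R^p$ consist of $p$ points at mutual distance $1/2$, each tried $m$ times, and let $\rho\equiv1/3$. For fixed $\tau$, the sum $\mathcal K(\rho)$ does not depend on $p$ and tends to zero as $m\to\infty$. Yet for $k<3/2$, no rule attains $k\rho$ with probability greater than $(e^{m/4}/p)^{1/2}$.*

### 3.1 Tractability

Setting $\rho_\ell=\infty$ outside $\{Z_1,\dots,Z_n\}$ cannot increase $\mathcal K$. The one-stage rule then needs $O(n^2)$ distances and at most $2n$ monotone scalar root searches. It requires no convexity.

The logged decision nearest to $z$ is within distance $B$ of $z$, and its bias under the same weights is at most $2B$. Hence the one-stage bound of Corollary 1, with $s_i=\sigma_i$, remains valid with $3B$ in place of $B$. We do not claim a polynomial running time for selecting centers over all of $\mathcal Z$.

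## 4 Results for Random Designs

We now evaluate the bounds when the $(X_i,Z_i)$ are i.i.d. with an unknown density $g$. Let $W\subset\mathcal Z$ be a closed ball of positive radius. Suppose $g$ and $\sigma$ are continuous and positive on a neighborhood of $\{x\}\times W$ in $\mathbb R^{d+p}$. Elsewhere $g$ may vanish. Put $q=d+p$ and
$$r_n(z)=\left(\frac{p(q+1)}{v}\cdot\frac{L^q\sigma^2(x,z)}{g(x,z)}\cdot\frac{\ln n}n\right)^{1/(q+2)},\qquad v=\frac{2^{-d}\,\pi^{q/2}\,d!}{\Gamma(1+d/2)\,\Gamma(1+d+p/2)}.$$

**Corollary 2 (Exact minimax regret).** *Let $\mathcal M_W$ be the models satisfying Assumptions 1 and 2 with an optimal decision $z^*\in W$. A sequence of two-stage rules, depending on neither $g$ nor $W$, satisfies*
$$\inf_{\mathcal M_W}P\big(f(\hat z)-f(z^*)\le k\,r_n(z^*)\big)\to1\quad\text{for every }k>1.$$
*For every $k<1$ and every sequence of rules, this infimum tends to $0$.*

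For example, with $d=0$, $p=1$, $g=1$, and constant $\sigma$, the minimax regret is $(L\sigma^2\ln n/n)^{1/3}$. This equals Korostelev's minimax sup-norm error [11]. The usual bound on regret by twice the sup-norm error therefore loses exactly a factor of two.

## 5 Conclusions

We have removed the dimension of the decision from the regret bound of [3], and a second stage gives the optimal leading constant. A Kraft inequality describes which bounds a given design supports. Like (1), our results concern a fixed $x$ and use known $L$ and variance bounds. For nonconvex costs, the threshold in Theorem 2 is exponential in $p$, and we have not determined its best order.

## References

[1] O. Anava and K. Levy. $k^*$-nearest neighbors: From global to local. NeurIPS, 2016.

[2] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.

[3] D. Bertsimas and C. McCord. Optimization over continuous and multi-dimensional decisions with observational data. NeurIPS, 2018. arXiv:1807.04183.

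[4] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[5] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.

[6] Q. Di, Q. Zhao, K. Ji, and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

[7] D. Donoho. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields*, 1994.

[8] Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

[9] N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. AISTATS, 2018.

[10] W. Koolen. The Pareto regret frontier. NeurIPS, 2013.

[11] A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 1993.

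[12] O. Lepski and A. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields*, 2000.

[13] G. Li, C. Ma, and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

[14] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021.

[15] J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.*, 1978.

[16] A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. ICML, 2015.

[17] L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. arXiv:2306.07923.

[18] Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

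[19] C. Xiao et al. On the optimality of batch policy optimization algorithms. arXiv:2104.02293.

[20] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## A Proofs

We first establish three lemmas.

**Lemma 1.** *Let $T_i$ be independent, with $\sum_i\mathbb ET_i=m$ and $\sum_i\mathbb ET_i^2\le Q$. Put $F=\sum_i\phi(T_i)$. For $y\ge0$ and $0\le s\le8/3$,*
$$P(F\ge m+Q/3+y)\le e^{-y},\qquad P(F\le m-Q/6-sQ)\le e^{-3s^2Q/16}.$$

*Proof.* The quadratic $1+t+t^2/3$ has minimum $1/4$ at $t=-3/2$. Thus $\phi$ is continuous and nondecreasing, and $e^{\phi(t)}\le1+t+t^2/3$. It follows that $\mathbb Ee^F\le e^{m+Q/3}$, and Markov's inequality gives the first bound.

The derivative of $\phi(t)-t+t^2/6$ is $t^3/(9+9t+3t^2)$ for $t\ge-3/2$, and is negative for $t<-3/2$. Hence $\phi(t)\ge t-t^2/6$. For $\xi=2t+3\ge0$ we have $\phi'(t)=4\xi/(\xi^2+3)\le2/\sqrt3$, so $\phi(t)^2\le4t^2/3$ for all $t$.

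For $u\in[0,1]$ we have $-u\phi\le\ln4$. Also $e^y\le1+y+y^2$ for all real $y\le\ln4$, since $(e^y-1-y)/y^2$ is increasing and is below one at $\ln 4$. Therefore
$$\mathbb Ee^{-uF}\le\exp\big(-u(m-Q/6)+\tfrac43u^2Q\big).$$
Apply Markov's inequality with $u=3s/8$. ∎

**Lemma 2.** *Fix $(z,r)$ with $I=I(z,r)>0$. Let each index belong to $H$ independently with probability $\epsilon\in[0,1/10]$. Put $U=U(z,r)$ and $\bar\theta=\sum_i\lambda_i\theta_i/\sum_i\lambda_i$. Then $|\bar\theta-f(z)|\le r$, and*
$$P(U\le\bar\theta)\le e^{-I},\qquad P(U>f(z)+3r)\le e^{-I},\qquad P\big(U>f(z)+(1+3\epsilon)r\big)\le e^{-\epsilon^2I}.$$

*Proof.* If $\lambda_i>0$, then $|\theta_i-f(z)|\le b_i(z)<r$ by (4). This gives the first claim.

For $t\in[f(z)-r,f(z)+3r]$, put $T_i=\mathbf 1\{i\notin H\}\lambda_i(t-C_i-a_i)$. Since $|t-\theta_i|\le4r$ whenever $\lambda_i>0$,
$$\sum_i\mathbb ET_i^2\le\sum_i\lambda_i^2(\sigma_i^2+16r^2)\le2I=:Q.$$
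Moreover, $U\le t$ exactly when $F=\sum_i\phi(T_i)\ge5Q/6$.

At $t=\bar\theta$ we have $m=0$. Lemma 1 with $y=I$ gives the first probability bound.

At $t=f(z)+kr$ with $1\le k\le3$, we have $t-\theta_i\ge kr-b_i(z)\ge k\Delta_i$ whenever $\lambda_i>0$. Thus $m\ge(1-\epsilon)kQ$. If $s=(1-\epsilon)k-1\ge0$, Lemma 1 gives $P(U>t)\le e^{-3s^2I/8}$. For $k=3$ we have $s\ge1.7$, and for $k=1+3\epsilon$ we have $s\ge1.7\epsilon$. Since $3(1.7)^2/8>1$, the other two bounds follow. ∎

**Lemma 3.** *The $\eta$-centers are well defined and finite in number, and $r_1\le r_2\le\cdots$. For all $k\ge1$ and $z\in\mathcal Z$,*
$$\min_j\{f(z_j)+kr_j\}\le f(z)+(k+\eta)\rho(z).\tag{7}$$
*If $\eta=2$, the centers form a $\rho$-packing. If $\eta\le1$, they form a union of at most $(3/\eta)^{2p}$ such packings.*

*Proof.* By lower semicontinuity, the feasible sets in (5) are compact and the minima exist. These sets decrease, so the radii are nondecreasing. For $j<j'$,
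$$L\|z_{j'}-z_j\|\ge(1+\eta)r_{j'}-r_j\ge\eta r_{j'}\ge\eta r_1>0.\tag{8}$$
Compactness forces the selection to stop.

Suppose $\rho(z)<\infty$, and let $j$ be the first center whose constraint $z$ violates. Then $z$ was feasible when $z_j$ was chosen, so $r_j\le\rho(z)$. Also $r_j+L\|z-z_j\|<(1+\eta)\rho(z)$. Together with $f(z_j)\le f(z)+L\|z-z_j\|$, this proves (7).

If $\eta=2$, then (8) gives $L\|z_{j'}-z_j\|\ge r_j+r_{j'}$.

Now let $\eta\le1$. Say that $j<j'$ *conflict* if $L\|z_{j'}-z_j\|<r_j+r_{j'}$. By (8), a conflict forces $\eta r_{j'}<2r_j$. So $z_j$ and the later centers conflicting with it lie within $(1+2/\eta)r_j/L$ of $z_j$, and they are at least $\eta r_j/L$ apart. Comparing volumes, their number is at most
$$(1+2/\eta+4/\eta^2)^p\le(3/\eta)^{2p}.$$
Greedy coloring from the last center to the first uses at most this many colors. Each color class is a packing. ∎

**Proof of Theorem 1.** (a) The centers form a packing. By Lemma 2 and a union bound, with probability at least $1-\delta$,
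$$f(z_j)\le U_j+r_j\le f(z_j)+4r_j\tag{9}$$
for all $j$. Hence $f(\hat z)\le\min_j\{f(z_j)+4r_j\}$, and (7) gives the result.

(b) If there is only one center, (7) suffices. Otherwise, apply Lemma 2 with radius $r_2$ at $z_1$ and radius $r_j$ at each other $z_j$. These are the radii in $\mathcal K^\circ$. With probability at least $1-\delta$, (9) holds for $j\ge2$ and the score of $z_1$ lies in $[f(z_1)-4r_2,f(z_1)]$.

If a center other than $z_1$ wins, its cost is at most its score, which is at most $\min_j\{f(z_j)+4r_j\}$. If $z_1$ wins, then $f(z_1)\le f(z_j)+4r_j+4r_2$ for all $j\ge2$. In both cases $f(\hat z)\le\min_j\{f(z_j)+8r_j\}$. Apply (7). ∎

**Proof of Theorem 2.** Write $I_j=I(z_j,r_j)$, and let $\bar\theta_j$ be the average in Lemma 2. Singletons are packings, so $I_j\ge\ell$. Lemma 3 gives $\sum_je^{-I_j}\le M^2e^{-\ell}$.

We first show that the held-out sample is representative at every center. With the weights of center $j$, put
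$$R_j=\sum_{i\in H}\lambda_i(\bar\theta_j+\epsilon r_j-\theta_i).$$
Its mean is $\epsilon^2r_j\sum_i\lambda_i\ge2\epsilon^2I_j$. Index $i$ contributes an independent term with range at most $3r_j\lambda_i$, and
$$\sum_i9r_j^2\lambda_i^2\le18I_j/\tau^2=2\epsilon^4I_j.$$
Hoeffding's inequality gives $P(R_j<\epsilon^2I_j)\le e^{-I_j}$.

Let $j^*$ be a nonrandom minimizer of $f(z_j)+(1+5\epsilon)r_j$. Let $E$ be the event that $U_{j^*}\le f(z_{j^*})+(1+3\epsilon)r_{j^*}$ and that, for all $j$,
$$\bar\theta_j<U_j\le f(z_j)+3r_j,\qquad R_j\ge\epsilon^2I_j.$$
By Lemma 2, $P(E^c)\le3M^2e^{-\ell}+e^{-\epsilon^2\ell}$. On $E$, the choice of $\hat\jmath$ and (7) give
$$U_{\hat\jmath}+2\epsilon r_{\hat\jmath}\le f(z_{j^*})+(1+5\epsilon)r_{j^*}\le f(z)+(1+6\epsilon)\rho(z)\quad\text{for all }z.\tag{10}$$

For the second stage, condition on $H$ and $(C_i)_{i\notin H}$. These determine $E$, $\hat\jmath$, $t$, and the cells, while the held-out costs keep their original independent laws. Work on $E$, and write $I=I_{\hat\jmath}$.

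Every $Z_i$ with $\lambda_i>0$ is within $r/L$ of $z_{\hat\jmath}$, so there are at most $(1+2/\epsilon)^p\le M$ cells. Put
$$m_A=\kappa\sum_{i\in A\cap H}\lambda_i(t-\theta_i),\qquad Q=2\kappa^2I.$$
Since $t>\bar\theta_{\hat\jmath}+\epsilon r$, we have $\sum_Am_A\ge\kappa R_{\hat\jmath}\ge\kappa\epsilon^2I$. Some cell therefore has $m_A\ge\kappa\epsilon^2I/M=4Q$.

Whenever $\lambda_i>0$, we have $|t-\theta_i|\le5r\le\tau r$. Thus the second moments of the arguments of $\phi$ in $F_A$ sum to at most $Q$. Lemma 1 with $y=5Q/3$ and $s=11/6$ gives
$$P(|F_A-m_A|\ge2Q)\le2e^{-Q/2}\le2e^{-\kappa^2\ell}.$$
If no cell has such a deviation, the winning cell has $m_A>0$. It then contains an index with $\theta_i<t$. Its representative is within $\epsilon r/L$ of $Z_i$, so (4) yields
$$f(\hat z)\le f(Z_i)+\epsilon r<t+\epsilon r=U_{\hat\jmath}+2\epsilon r_{\hat\jmath}.$$
With (10), this proves the regret bound. The total failure probability is at most
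$$(3M^2+1+2M)e^{-\kappa^2\ell}\le6M^2e^{-\kappa^2\ell}=\delta.$$

In the convex case, Jensen's inequality and (4) give $f(\hat z)\le\bar\theta_{\hat\jmath}$. We then need only the bound on $U_{j^*}$ and the inequalities $\bar\theta_j<U_j$. These fail with probability at most $e^{-\epsilon^2\ell}+M^2e^{-\ell}\le\delta$. ∎

**Proof of Corollary 1.** The pairs $(z,r)$ satisfying the inequality in (6) are bounded away from $r=0$, because they satisfy $\ell\le I(z,r)\le r^2\sum_i\sigma_i^{-2}$. By continuity they form a closed set. Hence $\rho_\ell$ is a profile, and its finite infima are attained.

For a $\rho_\ell$-packing, the open balls of radii $\rho_\ell(z)/L$ are disjoint, so $\sum_z\nu(z,\rho_\ell(z))\le1$. Thus $\mathcal K(\rho_\ell)\le e^{-\ell}$.

Fix $z$ and $w$. Put $R=L(B+B_X)+\sqrt{2V\Lambda}$, which is positive, and $r=(1+\epsilon)R$. Since $w_i\le1/\gamma$,
$$\nu(z,r)\ge\frac\gamma n\sum_iw_i\Big(1-\frac{L\|Z_i-z\|}r\Big)\ge\frac\gamma n\Big(1-\frac Rr\Big)\ge\frac{\epsilon\gamma}{2n}.$$
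If $\Delta_i>0$, then $L\|Z_i-z\|<r$, so $\sqrt{\sigma_i^2+\tau^2r^2}\le s_i+(\tau+1)r$. The Cauchy–Schwarz and triangle inequalities give
$$r-L(B+B_X)\le\sum_iw_i\Delta_i\le\sqrt{2I(z,r)}\Big(\sqrt V+\frac{(\tau+1)r}{\sqrt\gamma}\Big).$$
By the condition on $\gamma$,
$$r-L(B+B_X)\ge\sqrt{2V\Lambda}+\frac{\epsilon r}2\ge\sqrt{2\Lambda}\Big(\sqrt V+\frac{(\tau+1)r}{\sqrt\gamma}\Big).$$
So $I(z,r)\ge\Lambda\ge\ell+\ln(1/\nu(z,r))$, which means $\rho_\ell(z)\le(1+\epsilon)R$.

This inequality is deterministic, so it holds for all admissible $z$ and $w$ at once. Apply Theorems 1 and 2, noting that $(1+6\epsilon)(1+\epsilon)\le1+8\epsilon$ for $\epsilon\le1/10$. ∎

**Proof of Theorem 3.** Put $h_0=3\bar\rho<\underline\sigma$ and $\mu_0(x',z')=-\min\{L\|x'-x\|,h_0\}$. To *add a well* $(z,h)$, where $0<h\le h_0$, replace the mean function by its minimum with $L\|(x',z')-(x,z)\|-h$. This preserves the Lipschitz property.

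Adding a well to $\mu_0$ lowers the mean at $(X_i,Z_i)$ by $(h-b_i(z))_+$, and it gives $f(z')=-(h-L\|z'-z\|)_+$. Wells are *disjoint* if their open balls of radii $h/L$ in the decision space are disjoint. Their effects then add.

Let $Y_i=\mu_0(X_i,Z_i)\pm\sigma_i$ with probabilities $(1\mp u_i)/2$, where $\sigma_iu_i$ is the drop in the mean. Away from the design, let the outcome equal its mean. These models satisfy Assumptions 1 and 2, and $|Y_i|\le2\sigma_i$. Let $P_0$ denote the model with no wells. Define
$$G(z,h)=\sum_i\frac{(h-b_i(z))_+^2}{2\sigma_i^2}.$$
For $k\ge1$,
$$G(z,kh)\ge k^2G(z,h),\qquad\frac{G(z,h)}{1+\tau^2h^2/\underline\sigma^2}\le I(z,h)\le G(z,h).\tag{11}$$

Suppose $P$ is obtained from $P'$ by adding a well $(z,h)$ disjoint from those of $P'$, and that all $u_i\le\bar u<1$. For $s\in(0,1]$ and $j\ge2$ we have $\big|\binom{1+s}j\big|\le\binom{1+s}2$. The binomial series therefore gives, for $0\le u<1$,
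$$\frac{(1+u)^{1+s}+(1-u)^{1+s}}2\le1+\frac{s(1+s)}2\cdot\frac{u^2}{1-u^2}.$$
Consequently $\mathbb E_{P'}(dP/dP')^{1+s}\le\exp\{s(1+s)G(z,h)/(1-\bar u^2)\}$. By Hölder's inequality, every event $E$ satisfies
$$P'(E)\ge P(E)^{1+1/s}\exp\Big(-\frac{(1+s)G(z,h)}{1-\bar u^2}\Big).\tag{12}$$
When $s=1$, the series equals $1+u^2$, so the denominator in (12) can be omitted.

Let $E_z=\{L\|\hat z-z\|\le\rho(z)\}$. With a single well $(z,h)$ and $h>\rho(z)$, the regret is $\min\{h,L\|\hat z-z\|\}$, so $E_z$ has probability at least $\beta$. Over a $k\rho$-packing with $k>1$, the events $E_z$ are disjoint.

(a) Take a $(1+2\epsilon)\rho$-packing. Apply (12) with $P'=P_0$ and $s=\bar u=\epsilon$, let $h\downarrow\rho(z)$, and sum over the packing. Since $1/(1-\epsilon)\le1+2\epsilon$,
$$\sum_ze^{-(1+2\epsilon)G(z,\rho(z))}\le\beta^{-1-1/\epsilon}.$$
By (11),
$$I(z,(1+2\epsilon)\rho(z))\ge\frac{(1+2\epsilon)^2}{1+\epsilon^2}G(z,\rho(z))\ge(1+4\epsilon)G(z,\rho(z)).$$
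The claim follows because $G(z,\rho(z))\ge I_0$.

(b) Take a $6\rho$-packing $\mathcal P$ with at least two points. The same argument with $s=1$ gives
$$\sum_ze^{-2G(z,\rho(z))}\le(1-\delta)^{-2}.$$
Fix $z\in\mathcal P$. Let $z'$ minimize $\rho$ on $\mathcal P\setminus\{z\}$, and put $r=\rho_{\mathcal P}(z)$. For $r<h\le3r/2$, the wells $(z',h)$ and $(z,2h)$ are disjoint.

With only the first well, $E_{z'}$ has probability at least $1-\delta$, so $E_z$ has probability at most $\delta$. With both wells, $z$ is the minimizer, and every decision outside its well has regret at least $h>\rho(z)$. So $E_z$ then has probability at least $1-\delta$. Applying (12) with $s=1$ and letting $h\downarrow r$ gives
$$e^{-2G(z,2r)}\le\delta(1-\delta)^{-2}.$$
Finally, (11) and $24r\le\underline\sigma$ imply
$$I(z,6r)\ge\tfrac12G(z,6r)\ge\tfrac92G(z,2r)\ge4G(z,2r)+2G(z,\rho(z)).$$
Summing over $\mathcal P$ yields $\mathcal K^\circ(6\rho)\le\delta^2(1-\delta)^{-6}\le\delta/2$. ∎

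**Proof of Example 1.** Since $2\rho>1/2$, a packing has at most one point. Thus $\mathcal K(\rho)=\exp\{-m/(18+2\tau^2)\}$.

Use the models above with $h_0=h=1/2$. Some $z$ has $P_0(\hat z=z)\le1/p$. With a well at $z$, every other decision has regret $1/2>k\rho$, and $2G(z,h)=m/4$. Inequality (12) with $s=1$ gives $P(\hat z=z)^2\le e^{m/4}/p$. ∎

**Proof of Corollary 2.** On $\mathbb R^d\times\mathbb R^p$, consider the norm $N(\xi,\zeta)=\|\xi\|+\|(\xi,\zeta)\|$. Its unit ball is $\{\|\xi\|\le(1-\|\zeta\|^2)/2\}$. Integrating first over $\xi$ shows that this ball has volume $v$. Hence
$$\int(1-N)_+^2=v\int_0^1(1-t)^2qt^{q-1}\,dt=\frac{2v}{(q+1)(q+2)}.$$
Put $\alpha=p/(q+2)$. For fixed $k>0$, a change of variables and uniform continuity give, uniformly in $z\in W$,
$$\mathbb EG(z,kr_n(z))=(1+o(1))\frac{n\,g(x,z)\,v\,(kr_n(z))^{q+2}}{(q+1)(q+2)\,\sigma^2(x,z)L^q}=(k^{q+2}+o(1))\,\alpha\ln n.\tag{13}$$

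*Upper bound.* Use the profile (6). Let $\epsilon,\delta\to0$ slowly enough that $\ell=o(\ln n)$ and $\tau=O(\ln n)$. Then $\tau r_n\to0$, so (13) also holds for $I$.

Fix $1<k'<k$ and put $r=k'r_n(z^*)$. The density of $Z_i$ is bounded below near $W$, so $\mathbb E\nu(z^*,r)\ge n^{-\alpha+o(1)}$. Both $I(z^*,r)$ and $n\nu(z^*,r)$ are sums of independent variables in $[0,1]$, and their means diverge. By Chebyshev's inequality, each divided by its mean tends to one in probability, uniformly in $z^*\in W$.

With probability tending to one, we therefore have $I(z^*,r)\ge\ell+\ln(1/\nu(z^*,r))$, and so $\rho_\ell(z^*)\le r$. Apply Theorem 2 conditionally on the design, noting that $(1+6\epsilon)k'\le k$ for large $n$.

*Lower bound.* Choose $k'\in(0,1)$ with $k'>k$, and $s\in(0,1]$ with $(1+s)(k')^{q+2}<1$. Put $h_0=\max_Wr_n$. Choose $J=n^{\alpha+o(1)}$ points $z_j\in W$ at mutual distances at least $2h_0/L$.

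Let $P_j$ be the two-point model with the single well $(z_j,k'r_n(z_j))$, now defined at every possible design point, and let $P_0$ have no wells. The ratios $u_i$ have a deterministic bound $\bar u=o(1)$. Averaging the binomial bound over one design point and taking the $n$th power shows that (12) holds with $\mathbb EG$ in place of $G$.

The events $E_j=\{L\|\hat z-z_j\|\le kr_n(z_j)\}$ are disjoint, so $P_0(E_j)\le1/J$ for some $j$. For this $j$, (12) and (13) give
$$P_j(E_j)^{1+1/s}\le n^{-\alpha(1-(1+s)(k')^{q+2})+o(1)}\to0.$$
Under $P_j$, the event $E_j$ is exactly the event that the regret is at most $kr_n(z^*)$. ∎
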